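# On the Price of Choosing a Derivative After Seeing the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data analyst who may report any derivative of an analytic mean response needs an error guarantee covering all derivatives at once. We determine how far such a guarantee must exceed the minimax risks of the individual derivatives. The setting is regression on $[-1,1]$ with an equispaced design and Gaussian errors. The mean response is bounded and analytic on a known complex domain, which is bounded, convex, smooth, and symmetric about both axes. At an interior point, the smallest possible inflation of the squared error is asymptotic to $2\log\log\log n$. Under uniform loss on an interior interval, it is asymptotic to $\frac23\log\log\log n$ if the interval is centered at the origin and to $\log\log\log n$ otherwise. On such intervals, the inflation for the first $J$ derivatives stays bounded if and only if $J=O(\sqrt{\log n})$. The lower bounds apply to all estimators, and the derivatives of a single estimator attain them. The lower bound $\frac23\log\log\log n$ also holds under the smoothness condition of Charnigo and Srinivasan.

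**Key words:** Analytic function, invariance, iterated logarithm, minimax lower bound, self-consistency, simultaneous inference.

## 1 Introduction

Suppose that we observe

$$Y_i=\mu(x_i)+\epsilon_i,\qquad x_i=-1+(2i-1)/n,\qquad 1\le i\le n,\tag{1}$$

where the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables and $\mu$ is analytic. Fix a compact interval $I\subset(-1,1)$, possibly a single point, and write $\|f\|_I:=\sup_{x\in I}|f(x)|$.

Charnigo and Srinivasan [5] consider applications in which one decides which derivatives to estimate only after the analysis has begun. They ask for estimators with two properties.

**Property P1: Self-Consistency.** Differentiating the estimator of $\mu$ a total of $j$ times gives the estimator of $\mu^{(j)}$.

**Property P2: Invariance.** No estimator changes when further derivatives are requested.

Under the condition

$$\|\mu^{(j)}\|_I/j!\le K2^{-j}\quad\text{for all }j\ge0,\tag{2}$$

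they obtain both properties with errors $O_p(\exp\{-(2j+1)(\log n)^{\xi}\})$, for any fixed $\xi\in(0,1)$. They liken their estimator to the Scheffé procedure, which permits any number of follow-up comparisons. They also point out that they have no benchmark against which to judge it.

The goal of this article is a sharp benchmark for that freedom of choice. Given a class $\mathcal A$ of mean responses, let

$$r_j^2:=\inf_T\sup_{\mu\in\mathcal A}\mathbb E\|T-\mu^{(j)}\|_I^2$$

be the minimax risk, at sample size $n$, when the order $j$ is announced in advance. For $J\le\infty$, define the "price"

$$\Pi_n(J):=\inf_{T_0,T_1,\dots}\ \sup_{\mu\in\mathcal A}\ \mathbb E\sup_{j\le J}\frac{\|T_j-\mu^{(j)}\|_I^2}{r_j^2}.\tag{3}$$

The estimators take values in $C(I)$ and need not have Property P1 or P2. For a given $\mu$, the worst order is a function of the data. Hence (3) is also the best risk inflation that can be guaranteed over all data-dependent choices of the order. This reduction of selection to simultaneity is the one used by Berk et al. [3].

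For the classes of bounded analytic functions in Property P3 below, we prove that

$$\Pi_n(\infty)\sim\frac2\kappa\log\log\log n,\qquad
\kappa:=\begin{cases}1,& I\text{ a point},\\ 3,& I\text{ a nondegenerate interval centered at }0,\\ 2,&\text{otherwise}.\end{cases}\tag{4}$$

Thus no procedure keeps all of its derivative estimates within a constant multiple of their minimax errors simultaneously. One estimator with Properties P1 and P2 attains (4). We also find the price when $J=J_n$ is finite.

For a derivative of fixed order, rates much faster than those of [5] come from classical methods. Ibragimov [12] obtained nearly parametric rates for analytic functions on an interval. Golubev, Levit, and Tsybakov [9], Guerre and Tsybakov [10], and Artiles and Levit [2] found exact constants for particular analytic classes. Under finite smoothness, Efromovich [8] gave an estimator that is sharp minimax for a function and its derivatives under integrated squared error. Liu and Li [14] showed that one tuning of kernel ridge regression serves several orders. These results assess each derivative by its own risk and hold the order fixed, whereas (4) is determined by orders that grow with $n$.

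The closest result in spirit is that of Armstrong and Kolesár [1], who build on Darling and Erdős [6]. They show that searching over the bandwidths of a kernel estimator raises its critical value by the square root of an iterated logarithm. In our problem the search is over estimands, and the bound must hold for every estimator. We know of no earlier evaluation of (3).

Section 2 defines the estimator and reduces (3) to a question about a Gaussian series. Section 3 analyzes the derivatives of that series. Section 4 states the main results, and Section 5 comments on them. All proofs are in the Appendix.

## 2 Self-Consistent and Invariant Estimation

Unless stated otherwise, we assume model (1) and a class $\mathcal A$ of the following form.

**Property P3: Bounded Analyticity.** The domain $\Omega\subset\mathbb C$ is bounded and convex, contains $[-1,1]$, is symmetric about both axes, and has a $C^{1,1}$ boundary. The space $\mathcal H$ consists of the bounded holomorphic functions on $\Omega$ that are real on the real axis, with the supremum norm $\|\cdot\|_\Omega$. The class is $\mathcal A:=\{\mu\in\mathcal H:\|\mu\|_\Omega\le K\}$.

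Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on $\Omega$, $K$, $\sigma$, $I$, and any displayed subscript. We write $\mathrm i$ for the imaginary unit, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2[-1,1]$.

### 2.1 Defining the estimator

Let $\mathcal E_\rho$ be the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$. The Riemann maps of $\Omega$ and $\mathcal E_\rho$ onto the unit disc, normalized at the origin, are odd and real. For $\mathcal E_\rho$, the image of $1$ moves continuously from $1$ to $0$ as $\rho$ increases. So for some $\rho$ there is an odd conformal map $\varphi:\Omega\to\mathcal E_\rho$ that is real and increasing on the real axis and has $\varphi(1)=1$.

By the Kellogg–Warschawski theorem [16, Chapter 3], a conformal map between domains bounded by $C^{1,1}$ Jordan curves has a derivative that extends continuously, without zeros, to the closure. Thus $c\le|\varphi'|\le C$. With $P_k$ the Legendre polynomials, the functions

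$$e_k:=\sqrt{(k+1/2)\varphi'}\;P_k(-\varphi),\qquad k\ge0,$$

belong to $\mathcal H$ and form an orthonormal basis of $L^2[-1,1]$. Conformal transplantation of polynomials is a familiar device in approximation; see Hale and Trefethen [11]. Put

$$N:=\Big\lfloor\frac{\log n}{2\log\rho}\Big\rfloor,\qquad \nu:=\sigma\sqrt{2/n},\qquad \widehat c_k:=\frac2n\sum_{i=1}^nY_ie_k(x_i),$$

so that $\nu\rho^N\asymp1$. Define $\widehat\mu$ to be an element of $\mathcal H$ that satisfies

$$\langle\widehat\mu,e_k\rangle=\widehat c_k\quad\text{for }0\le k\le N\tag{5}$$

and whose norm $\|\widehat\mu\|_\Omega$ is at most twice the infimum allowed by (5). The Bartle–Graves selection theorem supplies such a choice depending continuously on the $\widehat c_k$.

We estimate $\mu^{(j)}$ by $\widehat\mu^{(j)}$. Properties P1 and P2 hold, and the definition does not involve $I$, $K$, or $\sigma$.

### 2.2 Reduction to a Gaussian series

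Let $\xi_k$, $k\in\mathbb Z$, be independent standard normal variables, and put

$$Z_M:=\nu\sum_{k=0}^M\xi_ke_k,\qquad Z:=Z_N.$$

The first theorem says that $Z$ describes the error of $\widehat\mu$ at all orders at once.

**Theorem 2.1** *For each $\mu\in\mathcal A$, the $\xi_k$ can be chosen so that $\widehat\mu-\mu=Z+\Delta$, where*

$$\mathbb E\sup_{j\ge0}\|\Delta^{(j)}\|_I^2/r_j^2\le C.$$

The second says that no procedure can avoid this error. Its proof uses a Gaussian prior nearly supported on the class, in the manner of Pinsker [15].

**Theorem 2.2** *For each $\delta\in(0,1)$ there are integers $d$ and $n_0$ with the following property. Let $n\ge n_0$, let $\mathcal J$ be a finite set of orders, and let $T_j$, $j\in\mathcal J$, be any estimators. Put*

$$\mathcal L:=\max_{j\in\mathcal J}\|T_j-\mu^{(j)}\|_I/r_j,\qquad X:=\max_{j\in\mathcal J}\|Z_{N-d}^{(j)}\|_I/r_j.$$

*Then, for all $u>0$,*

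$$\sup_{\mu\in\mathcal A}\mathbb P(\mathcal L>u)\ge\mathbb P\{(1-\delta)X>u\}-\delta
\quad\text{and}\quad
\sup_{\mu\in\mathcal A}\mathbb E\mathcal L^2\ge(1-\delta)\mathbb EX^2.$$

*Moreover,*

$$\mathbb E\|Z^{(j)}\|_I^2\le Cr_j^2\quad\text{for all }j\ge0.\tag{6}$$

**Remark 1.** By Theorem 2.1 and (6), each $\widehat\mu^{(j)}$ is minimax up to a constant that does not depend on $j$. The divergence in (4) is caused entirely by simultaneity.

## 3 Derivatives of Growing Order

### 3.1 Orders below a small multiple of $\log n$

In a complex neighborhood of $I$, put

$$\theta:=\arccos(-\varphi),\qquad \beta:=\sqrt{\varphi'/\pi}\,(1-e^{2\mathrm i\theta})^{-1/2}.$$

For $x\in I$ and small $t$, the implicit function theorem gives an analytic solution $z=z(x,t)=x+\mathrm it/\theta'(x)+O(t^2)$ of

$$(z-x)\theta'(z)=\mathrm it.\tag{7}$$

When $t=j/N$, this is the saddle point of Cauchy's integral for the $j$th derivative of $e^{-\mathrm iN\theta}$ at $x$. See Bornemann [4] for this classical way of treating high derivatives. With $\lambda:=1+(z-x)\theta''(z)/\theta'(z)$, define

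$$W(x,t):=2\sqrt t\sum_{m=0}^\infty\xi_{N-m}e^{\mathrm im\theta(z)},\qquad
A_j(x):=\frac{\nu\,j!\,\beta(z)e^{-\mathrm iN\theta(z)}}{(z-x)^j\sqrt{2\pi jt\lambda}}\bigg|_{t=j/N}.$$

**Theorem 3.1** *There is $\eta>0$, with $e^{2\eta}\le\sqrt\rho$, such that for $x\in I$, $1\le j\le\eta N$, and $t=j/N$,*

$$Z^{(j)}(x)=\operatorname{Re}\{A_j(x)W(x,t)\}+R_j(x),\qquad \mathbb ER_j(x)^2\le C|A_j(x)|^2/j,\tag{8}$$

$$\nu|e_k^{(j)}(x)|\le C\sqrt t\,|A_j(x)|\,e^{2t|k-N|}\quad\text{for all }k\ge0.\tag{9}$$

In other words, the $j$th derivative samples a random power series at distance about $j/N$ from the unit circle. Such series decorrelate on the logarithmic scale of that distance, a fact exploited for random polynomials by Dembo et al. [7]. The orders up to $\eta N$ therefore behave like roughly $\log N$ independent comparisons.

A sharp constant also requires the individual risks. Let $S$ be the set of the one or two points of $I$ farthest from the origin. By symmetry, $|A_j|$ takes a single value $a_j$ on $S$. Put

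$$j_*:=1\ \text{ if $I$ is a point},\qquad j_*:=\sqrt{\log n}\ \text{ otherwise}.$$

**Theorem 3.2** *For a sufficiently large constant $j_0$ and sufficiently small $\eta$, the following hold.*

*(i) If $j_0\le j\le\eta N$, then $r_j^2\ge c\,a_j^2\log(2+j_*^2/j^2)$.*

*(ii) If $j/j_*\to\infty$ and $j/N\to0$, then $r_j^2\sim\mathbb E\|Z^{(j)}\|_I^2\sim\kappa a_j^2$.*

*(iii) For fixed $j\ge0$,*

$$c_j\frac{(\log n)^{2j+1}}n\le r_j^2\le C_j\frac{(\log n)^{2j+1}\log\log n}n.$$

**Remark 2.** Part (iii) is of the classical type. Part (ii) explains $\kappa$. On an interval, the error of the $j$th derivative is concentrated within about $1/j$ of $S$, and $W$ varies on the scale $j/N$. When $j\gg\sqrt N$, each point of $S$ therefore contributes a single $\chi^2_2$ variable. One such variable has mean $2$, and the larger of two independent ones has mean $3$.

### 3.2 All higher orders

For $j>\eta N$ the saddle point need not be close to $x$, and we have no formula for $r_j$. The next theorem does not require one. Its proof uses the fact that the functional $f\mapsto f^{(j)}(x)$ vanishes on every function of the form $(z-x)P'(z)-jP(z)$.

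**Theorem 3.3** *For every fixed $\eta>0$,*

$$\mathbb E\sup_{j>\eta N}\|Z^{(j)}\|_I^2/r_j^2\le C_\eta.$$

## 4 The Price of Choosing the Order

For a sequence $1\le J_n\le\infty$, put

$$Q_n:=\min(J_n,\log n)/j_*.$$

**Theorem 4.1** *Assume model (1) and Property P3, and let $I\subset(-1,1)$ be a compact interval or a point.*

*(i) If $Q_n$ is bounded, then $\Pi_n(J_n)$ is bounded.*

*(ii) If $Q_n\to\infty$, then $\Pi_n(J_n)\sim u_n^2$, where $u_n:=\sqrt{(2/\kappa)\log\log Q_n}$. In particular, (4) holds.*

*The estimators $T_j=\widehat\mu^{(j)}$ attain the upper bounds in (i) and (ii).*

*(iii) If $Q_n\to\infty$, then for every $\delta\in(0,1)$,*

$$\inf_{\mu\in\mathcal A}\mathbb P\big\{\|\widehat\mu^{(j)}-\mu^{(j)}\|_I\le(1+\delta)u_nr_j\text{ for all }j\le J_n\big\}\to1,$$

$$\sup_{T_0,T_1,\dots}\inf_{\mu\in\mathcal A}\mathbb P\big\{\|T_j-\mu^{(j)}\|_I\le(1-\delta)u_nr_j\text{ for all }j\le J_n\big\}\to0.$$

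**Remark 3.** At a point, the price is bounded if and only if $J_n$ is bounded. On a nondegenerate interval, it is bounded if and only if $J_n=O(\sqrt{\log n})$. Part (iii) identifies the asymptotically smallest multiplier for simultaneous bands whose widths are proportional to the $r_j$, at any fixed confidence level.

We now return to condition (2), reading the interval in [5] as $I=[-(1-\zeta),1-\zeta]$ with $\zeta\in(0,1)$. Let $\mathcal G$ be any class of real analytic functions on $[-1,1]$ satisfying (2) that contains every polynomial satisfying (2). The additional analyticity requirement of [5] may thus be imposed or omitted. Define $r_j^{\mathcal G}$ and $\Pi_n^{\mathcal G}$ by putting $\mathcal G$ in place of $\mathcal A$.

**Theorem 4.2** *Under model (1),*

$$\liminf_{n\to\infty}\frac{\Pi_n^{\mathcal G}(\infty)}{\log\log\log n}\ge\frac23.$$

*If $J_n\le(\log n)/(\log\log n)^3$, then parts (i) and (ii) of Theorem 4.1 hold for $\Pi_n^{\mathcal G}$ with $\kappa=3$. One estimator with Properties P1 and P2 attains these upper bounds.*

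## 5 Discussion

The analogy with the analysis of variance in [5] can now be quantified. Scheffé's method, applied to the $N+1$ coefficients of $Z$, has a squared critical value of order $\log n$. Bonferroni's method, applied at a point to a number of derivatives proportional to $\log n$, has one of order $\log\log n$. The optimal order is $\log\log\log n$, and it covers infinitely many derivatives. Giving up self-consistency or invariance does not improve even the leading constant.

These statements are asymptotic, and at realistic sample sizes the bounded terms in the proofs will matter. We have assumed Gaussian errors, an equispaced design, a known domain, and an interior $I$. For the class $\mathcal G$, we have proved the matching upper bound only up to order $(\log n)/(\log\log n)^3$. Those orders already produce the price $\frac23\log\log\log n$. Whether the remaining orders raise it on $\mathcal G$ is not settled here.

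## Appendix

**Gaussian tools.** We use four standard facts; see, for example, [13].

(G1) *Concentration.* Let $X$ be the finite supremum of the absolute values of a separable centered Gaussian family with variances at most $v^2$. Then $\mathbb P(|X-\mathbb EX|>u)\le2e^{-u^2/(2v^2)}$. Consequently $\mathbb EX^4\le C(\mathbb EX^2)^2$. For $p$ such suprema, a union bound gives

$$\big(\mathbb E\max_{l\le p}X_l^2\big)^{1/2}\le\max_l\mathbb EX_l+v\big(\sqrt{2\log p}+C\big).\tag{10}$$

(G2) *Sudakov–Fernique.* Let $X_1,\dots,X_p$ be centered and jointly Gaussian, with $\mathbb E(X_l-X_m)^2\ge2v^2$ for $l\ne m$. Then $\mathbb E\max_lX_l$ is at least $v$ times the expected maximum of $p$ independent standard normals. The latter is asymptotic to $\sqrt{2\log p}$.

(G3) *Dudley.* If a continuous centered Gaussian process on a convex subset of the unit square is $\gamma$-Lipschitz in $L^2(\mathbb P)$, then its oscillation has $L^2(\mathbb P)$ norm at most $C\gamma$.

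(G4) *Anderson.* Translating a symmetric closed convex set cannot increase its measure under a centered Gaussian law.

**Preliminary computations.** Put $\chi(\vartheta):=\varphi^{-1}(-\cos\vartheta)$ on the strip $|\operatorname{Im}\vartheta|<\log\rho$. Composition with $\chi$ identifies the holomorphic functions on $\Omega$ with the even $2\pi$-periodic holomorphic functions on the strip. Note that $|\chi'|\asymp|\sin\vartheta|$.

Let $g:=\sqrt{\varphi'\circ\chi}$, and define $f_k\in\mathcal H$ by $f_k\circ\chi=g\cos k\vartheta$. The identity [17]

$$P_k(\cos\vartheta)=4^{-k}\sum_{l=0}^k\binom{2l}{l}\binom{2k-2l}{k-l}\cos\{(k-2l)\vartheta\}$$

has coefficients bounded by $C(k+1)^{-1/2}$. Hence

$$e_k=\sum_{l\le k}\alpha_{kl}f_l\ \text{ with }|\alpha_{kl}|\le C,\qquad \|f_k\|_\Omega+\|e_k\|_\Omega\le C\rho^k.\tag{11}$$

It also follows that $|e_k|+|e_k'|\le C(k+1)^3$ on $[-1,1]$.

For $f\in\mathcal H$, a contour shift bounds the $l$th Fourier coefficient of $(f\circ\chi)/g$ by $C\|f\|_\Omega\rho^{-|l|}$. Since $f_0,\dots,f_M$ and $e_0,\dots,e_M$ have the same span,

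$$\Big\|f-\sum_{k\le M}\langle f,e_k\rangle e_k\Big\|_2\le C\rho^{-M}\|f\|_\Omega.\tag{12}$$

In particular, $|\langle f,e_k\rangle|\le C\rho^{-k}\|f\|_\Omega$, and the expansion of $f$ converges locally uniformly in $\Omega$.

Put $\|f\|_*:=\|f\|_\Omega+\nu^{-1}\|f\|_2$. If $f\in\mathcal H$ and $\|f\|_*=K$, then $\pm f\in\mathcal A$. Also $f'$ is bounded on $[-1,1]$, so $\sum_if(x_i)^2\le n\|f\|_2^2/2+C\le C$. The laws of the data under $f$ and $-f$ are therefore at total variation distance at most $1-c$. Le Cam's two-point argument gives

$$\|f^{(j)}\|_I\le Cr_j\|f\|_*\quad\text{for all }j\ge0.\tag{13}$$

By homogeneity, (13) holds on $\mathcal H$ and hence on $\mathcal H+\mathrm i\mathcal H$. It shows that $r_j>0$, while $r_j<\infty$ by Cauchy's estimate.

**Proof of Theorem 2.1.** For $M\le2N$, let $G_M$ be the matrix with entries $(2/n)\sum_ie_k(x_i)e_l(x_i)$, $0\le k,l\le M$. Riemann approximation gives $\|G_M-\mathrm{Id}\|\le N^C/n$ and $|\mathbb E\widehat c_k-\langle\mu,e_k\rangle|\le N^C/n$. The vector $\widehat c=(\widehat c_k)_{k\le M}$ has covariance $\nu^2G_M$. Taking $(\xi_k)_{0\le k\le M}:=\nu^{-1}G_M^{-1/2}(\widehat c-\mathbb E\widehat c)$, we obtain

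$$\widehat c_k=\langle\mu,e_k\rangle+\nu\xi_k+b_k,\qquad \mathbb E\Big(\sum_{k\le M}|b_k|\Big)^2\le N^C/n^2.\tag{14}$$

Take $M=N$, and put $\Delta_1:=\sum_{k\le N}b_ke_k$ and $F:=\mu+Z+\Delta_1$. By (11) and (14), $\mathbb E\|\Delta_1\|_*^2\le C$. Since $\|Z\|_\Omega\le C\sum_{m=0}^N\rho^{-m}|\xi_{N-m}|$, we also have $\mathbb E\|F\|_\Omega^2\le C$.

The function $F$ satisfies the constraints (5), so $\|\widehat\mu-F\|_\Omega\le3\|F\|_\Omega$. Moreover, $\widehat\mu-F$ is orthogonal to $e_0,\dots,e_N$, so (12) gives $\|\widehat\mu-F\|_*\le C\|F\|_\Omega$. Thus $\Delta=\Delta_1+\widehat\mu-F$ has $\mathbb E\|\Delta\|_*^2\le C$. Now apply (13). ■

**Proof of Theorem 2.2.** Let $M=N-d$ and consider the submodel $\mu=\sum_{k\le M}m_ke_k$. The least squares estimator of $m=(m_k)$ is sufficient, with law $N(m,\nu^2G_M^{-1})$. For large $n$ we have $G_M^{-1}\ge(1-\delta)\mathrm{Id}$. The data can then be simulated from an observation with law $N(m,(1-\delta)\nu^2\mathrm{Id})$, so it suffices to treat randomized estimators based on that observation.

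Give $m$ the prior $N(0,\delta^{-1}(1-\delta)^2\nu^2\mathrm{Id})$. The posterior covariance is $(1-\delta)^2\nu^2\mathrm{Id}$. By (G4), the posterior probability that $\mathcal L>u$ is at least $\mathbb P\{(1-\delta)X>u\}$. By (11) and Markov's inequality, the prior probability that $\mu\notin\mathcal A$ is at most $C\delta^{-1/2}\rho^{-d}$, which is at most $\delta$ for large $d$. Under the joint law of $\mu$ and the data, therefore,

$$\mathbb P(\mathcal L>u,\ \mu\in\mathcal A)\ge\mathbb P\{(1-\delta)X>u\}-\delta.$$

This proves the first inequality. With $V:=(1-\delta)^2X^2$, integration, the Cauchy–Schwarz inequality, and (G1) give

$$\sup_{\mu\in\mathcal A}\mathbb E\mathcal L^2\ge\int_0^\infty\{\mathbb P(V>v)-\delta\}_+\,dv\ge\mathbb EV-\sqrt{\delta\,\mathbb EV^2}\ge(1-C\sqrt\delta)\mathbb EV.$$

Starting from a smaller $\delta$ gives both inequalities as stated. Finally, (11) and (13) imply

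$$\mathbb E\sup_{j\ge0}\|Z^{(j)}-Z_{N-d}^{(j)}\|_I^2/r_j^2\le C_d.\tag{15}$$

Combining (15) with the case $\mathcal J=\{j\}$, $\delta=1/2$ yields (6). ■

**Proof of Theorem 3.1.** The generating function of the $P_k(\cos\vartheta)$ is $\{(1-se^{\mathrm i\vartheta})(1-se^{-\mathrm i\vartheta})\}^{-1/2}$. Deforming Cauchy's contour onto its two radial branch cuts gives Stieltjes' formula [17]. In our notation, this says that on $(-1,1)$

$$e_k=2\operatorname{Re}\{\beta_ke^{-\mathrm ik\theta}\},\qquad
\beta_k:=\frac{\sqrt{(k+1/2)\varphi'}}{\pi}\int_0^1\frac{u^k\,du}{\sqrt{(1-u)(u-e^{2\mathrm i\theta})}}.\tag{16}$$

Expanding $(u-e^{2\mathrm i\theta})^{-1/2}$ at $u=1$ shows that $\beta_k=\beta+O(1/(k+1))$, uniformly on a complex neighborhood of $I$. On that neighborhood $\beta$ is bounded away from zero.

Parametrize the circle through $z$ centered at $x$ by $y=x+(z-x)e^{\mathrm is}$, $|s|\le\pi$. Then

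$$\theta(y)=\theta(x)+\mathrm ite^{\mathrm is}+O(t^2).\tag{17}$$

With $h(s):=-\mathrm it^{-1}\{\theta(y)-\theta(z)\}-\mathrm is$, Cauchy's formula reads

$$(\beta_ke^{-\mathrm ik\theta})^{(j)}(x)=\frac{j!\,e^{-\mathrm iN\theta(z)}}{2\pi(z-x)^j}\int_{-\pi}^{\pi}e^{jh(s)}\beta_k(y)e^{\mathrm i(N-k)\theta(y)}\,ds.\tag{18}$$

By (7), $h(0)=h'(0)=0$ and $h''(0)=-\lambda$. Also $h(s)=e^{\mathrm is}-1-\mathrm is+O(t)$ in $C^3[-\pi,\pi]$. For small $\eta$, it follows that

$$\operatorname{Re}h(s)\le-cs^2,\qquad \int_{-1}^1e^{jh(s)}ds=\sqrt{2\pi/(j\lambda)}+O(1/j).\tag{19}$$

The second statement uses $|e^{jh(s)}-e^{-j\lambda s^2/2}|\le Cj|s|^3e^{-cjs^2}$. Since $|\operatorname{Im}\theta(y)|\le2t$, the integral in (18) has modulus at most $Cj^{-1/2}e^{2t|k-N|}$. This proves (9).

For (8), regard the integral in (18) as a vector in $\ell^2$ indexed by $m=N-k\ge0$, with zero entries for $m>N$.

If $|s|\ge1$, then (17) gives $\operatorname{Im}\theta(y)\le0.6t$, while $\operatorname{Im}\theta(z)\ge0.9t$. Each entry of the integrand is then $O(e^{-0.3j})$. This part of the integral has norm $O(\sqrt Ne^{-0.3j})=O(t^{-1/2}/j)$.

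If $|s|\le1$, then $\operatorname{Im}\theta(y)\ge t/3$ and $|y-z|\le Ct|s|$. Replacing $\beta_{N-m}(y)$ by $\beta(y)$, and filling in the entries with $m>N$, changes the vector $(\beta_{N-m}(y)e^{\mathrm im\theta(y)})_m$ by at most

$$C\Big\{\sum_{m=0}^N\frac{e^{-2mt/3}}{(N-m+1)^2}+\sum_{m>N}e^{-2mt/3}\Big\}^{1/2}\le Ct^{-1/2}/j.$$

To see the last inequality, split the first sum at $m=N/2$. Next, replacing $y$ by $z$ changes the vector by at most

$$Ct|s|\Big\{\sum_{m\ge0}(m+1)^2e^{-2mt/3}\Big\}^{1/2}\le Ct^{-1/2}|s|.$$

By (19), the vector of integrals therefore equals

$$\sqrt{2\pi/(j\lambda)}\;\beta(z)\,(e^{\mathrm im\theta(z)})_{m\ge0}+O_{\ell^2}(t^{-1/2}/j).$$

Multiply by $2\nu$ and the prefactor in (18), pair with $(\xi_{N-m})_{m\ge0}$, and take real parts. This gives (8). ■

**Proof of Theorem 3.2.** We first examine the three ingredients of (8), and then prove the three assertions.

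*The Field $W$.* Write $w=e^{\mathrm i\theta(z)}=\exp\{\mathrm i\theta(x)-t+O(t^2)\}$. Let $\tilde w$ and $\tilde W$ correspond to a second pair $(\tilde x,\tilde t)$. Summing geometric series gives

$$\mathbb EW\overline{\tilde W}=\frac{4\sqrt{t\tilde t}}{1-w\overline{\tilde w}},\qquad \mathbb EW\tilde W=\frac{4\sqrt{t\tilde t}}{1-w\tilde w}.$$

Now $\theta(I)$ is a compact subset of $(0,\pi)$, and $\theta'>0$. Hence

$$\mathbb E|W|^2=2+O(t),\qquad \mathbb EW^2=O(t),\qquad
|\mathbb EW\overline{\tilde W}|+|\mathbb EW\tilde W|\le\frac{C\sqrt{t\tilde t}}{t+\tilde t+|x-\tilde x|}.\tag{20}$$

For $j_0\le j,\tilde j\le\eta N$, relations (8) and (20) give

$$\operatorname{Var}Z^{(j)}(x)=|A_j(x)|^2\{1+O(t+j^{-1/2})\},\tag{21}$$

$$\big|\operatorname{Corr}\{Z^{(j)}(x),Z^{(\tilde j)}(\tilde x)\}\big|\le\frac{C\sqrt{t\tilde t}}{t+\tilde t+|x-\tilde x|}+\frac{C}{\sqrt{\min(j,\tilde j)}}.\tag{22}$$

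Termwise differentiation shows that both partial derivatives of $W$ have $L^2(\mathbb P)$ norm at most $C/t$. Let $\mathcal B$ be a rectangle in $I\times[\tau,2\tau]$, $\tau\le\eta$, with sides at most $\gamma\tau$, $\gamma\le1$. By (G3),

$$\mathbb E(\operatorname{osc}_{\mathcal B}W)^2\le C\gamma^2,\qquad \mathbb E\sup_{\mathcal B}|W|^2\le C.\tag{23}$$

*The Amplitude $A_j$.* Suppose that $I$ is nondegenerate. The function $\theta'$ is even, and we claim that $\theta''>0$ on $(0,1)$.

The function $\psi:=|\operatorname{Im}\arccos(-\varphi)|$ is continuous on $\overline\Omega$, subharmonic in $\Omega$, and harmonic off $[-1,1]$. It equals $0$ on $[-1,1]$ and $\log\rho$ on $\partial\Omega$. For $s>0$, the reflection $y\mapsto2s-\bar y$ maps $\Omega_s:=\Omega\cap\{\operatorname{Re}y>s\}$ into $\Omega$, by convexity and symmetry. It also maps $\Omega_s\cap[-1,1]$ into $[-1,1]$. The maximum principle on $\Omega_s\setminus[-1,1]$ gives $\psi(2s-\bar y)\le\psi(y)$.

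So the horizontal derivative of $\psi$ is nonnegative in the first quadrant of $\Omega$, where it equals $\operatorname{Im}\theta'$. This harmonic function vanishes on $(0,1)$. It is not identically zero, because $\theta'$ is unbounded near $1$. By Hopf's lemma its vertical derivative on $(0,1)$, which is $\theta''$, is positive. This proves the claim.

Consequently, at every $x\in I$, $\log\theta'(x)$ falls short of its value on $S$ by an amount comparable to $\operatorname{dist}(x,S)$.

When we differentiate $-\mathrm iN\theta(z)-j\log(z-x)$ in $x$, the terms containing $\partial z/\partial x$ cancel by (7). Thus

$$\frac{A_j'(x)}{A_j(x)}=-\mathrm iN\theta'(z)+O(1)=-\mathrm iN\theta'(x)+j\frac{\theta''(x)}{\theta'(x)}+O(1+jt).\tag{24}$$

Integrate the real part from the nearest point of $S$. For large $j_0$, small $\eta$, and $j_0\le j\le\eta N$, we obtain

$$e^{-Cj\operatorname{dist}(x,S)}\le|A_j(x)|/a_j\le e^{-cj\operatorname{dist}(x,S)}.\tag{25}$$

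This also holds trivially when $I$ is a point.

*The Remainder $R_j$.* If $I$ is a point, then (8) gives $\mathbb E(R_j/a_j)^4\le Cj^{-2}$, so

$$\mathbb E\max_{1\le j\le\eta N}\|R_j\|_I^2/a_j^2\le C.\tag{26}$$

Let $I$ be nondegenerate. On the circle used in (18), we have $|e^{-\mathrm ik\theta(y)}|\le|e^{-\mathrm iN\theta(z)}|$ for $k\le N$, by (19). Cauchy's estimate on that circle gives $\nu|e_k^{(j+1)}(x)|\le CN^{3/2}|A_j(x)|$. Together with (24), (25), and the bound on $\partial W/\partial x$, this shows that $R_j'(x)$ has standard deviation at most $CN^2a_j$. Now use

$$\|R_j\|_I^{41}\le C\int_I\big(|R_j|^{41}+|R_j|^{40}|R_j'|\big)\,dx.$$

By (8) and Hölder's inequality, $\mathbb E(\|R_j\|_I/a_j)^{41}\le CN^2j^{-20}$. Summing over $j$ yields

$$\mathbb E\max_{N^{1/4}\le j\le\eta N}\|R_j\|_I^2/a_j^2\to0.\tag{27}$$

*Part (i).* By (6) and (21), $r_j\ge ca_j$. This suffices when $I$ is a point or $N/j^2$ is bounded. Otherwise, choose points of $I$ within $1/j$ of $S$, spaced $Dt$ apart, where $D$ is a large constant. There are at least $c_DN/j^2$ of them. By (21), (22), and (25), the values of $Z^{(j)}$ at these points have variances at least $ca_j^2$ and correlations at most $1/2$. Apply (G2) and (6).

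*Part (ii).* We first show that $\mathbb E\|Z^{(j)}\|_I^2\sim\kappa a_j^2$. For a point this is (21). For a nondegenerate interval, put $V:=\max_{x\in S}|W(x,t)|$ and fix $\gamma\in(0,1)$.

Where $\operatorname{dist}(x,S)\le\gamma t$, relations (23) and (25) bound the supremum of $|A_jW|/a_j$ by $V+O_{L^2}(\gamma)$. Cover the rest of $I$ by intervals of length $t$. The supremum there has $L^2$ norm at most $C\sum_{l\ge0}e^{-c(\gamma+l)jt}$. This tends to zero because $jt=j^2/N\to\infty$.

In the other direction, (24) shows that $\arg A_j$ makes a full turn on a subinterval of $I$ of length $C/N\le\gamma t$ adjoining each point of $S$. On these subintervals $|A_j|/a_j\to1$. Hence

$$\|\operatorname{Re}(A_jW)\|_I/a_j\ge\{1-o(1)\}V-O_{L^2}(\gamma).$$

Using (27) and letting $\gamma\to0$, we find that $\|Z^{(j)}\|_I/a_j-V\to0$ in $L^2$. By (20), the covariance matrix of the real and imaginary parts of the $W(x,t)$, $x\in S$, tends to the identity. So $\mathbb EV^2\to2$ if $S$ has one point, and $\mathbb EV^2\to2(1+\frac12)=3$ if it has two.

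For fixed $d$, relations (9) and (25) give $\mathbb E\|Z^{(j)}-Z_{N-d}^{(j)}\|_I^2\le C_dta_j^2$. Theorem 2.2 therefore yields $\liminf r_j^2/a_j^2\ge\kappa$.

For the reverse bound, let $\widetilde\mu_M:=\sum_{k\le M}\widehat c_ke_k$, where $N\le M\le2N$. By (14), $\widetilde\mu_M-\mu=Z+U_M$ with

$$U_M:=\sum_{k\le M}b_ke_k+\nu\sum_{N<k\le M}\xi_ke_k-\sum_{k>M}\langle\mu,e_k\rangle e_k.\tag{28}$$

Apply (9) term by term, using (12), (14), (25), and $e^{2t}\le\sqrt\rho$. This gives $\mathbb E\|U_N^{(j)}\|_I^2\le Cta_j^2$ uniformly over $\mathcal A$. Hence $\limsup r_j^2/a_j^2\le\kappa$.

*Part (iii).* For fixed $j$ and $k\ge1$, formula (16) gives

$$e_k^{(j)}=2\operatorname{Re}\{\beta(-\mathrm ik\theta')^je^{-\mathrm ik\theta}\}+O(k^{j-1})\quad\text{on }I.\tag{29}$$

Since $\sin\theta\ge c$, the squares of two consecutive terms have a sum comparable to $k^{2j}$ when $k$ is large. Thus $\operatorname{Var}Z^{(j)}(x)\asymp\nu^2N^{2j+1}$, and (6) gives the lower bound.

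The same variance bound for $j+1$ lets us apply (G3) on intervals of length $1/N$. Then (10) gives $\mathbb E\|Z^{(j)}\|_I^2\le C_j\nu^2N^{2j+1}\log N$. By (28) and (29), $\mathbb E\|U_N^{(j)}\|_I^2\le C_j\nu^2N^{2j}$. So $\widetilde\mu_N^{(j)}$ achieves the upper bound. ■

**Proof of Theorem 3.3.** Constants in this proof may depend on $\eta$. We will find $q\in(0,1)$ such that

$$\nu|f_k^{(j)}(x)|\le Cr_j(q^{N-k}+N^{-2})\quad\text{for }x\in I,\ 0\le k\le N,\ j>\eta N.\tag{30}$$

By (11), this implies

$$\sup_{j>\eta N}\|Z^{(j)}\|_I/r_j\le C\sum_{k=0}^N|\xi_k|(q^{N-k}+N^{-1}),$$

and the right side is bounded in $L^2$.

Fix $x$ and $j$, and define $\mathcal Df(y):=(y-x)f'(y)$. Then

$$(\mathcal Df)^{(j)}(x)=jf^{(j)}(x).\tag{31}$$

In the variable $\vartheta$, the operator is $\{(\chi-x)/\chi'\}\,d/d\vartheta$, and it commutes with $\vartheta\mapsto-\vartheta$. Suppose that $P\circ\chi$ is a cosine polynomial of degree at most $L$. Bernstein's inequality on the edges of the strip, where $|\chi'|\ge c$, and the maximum principle give

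$$\|\mathcal DP\|_\Omega\le C_1L\|P\|_\Omega.\tag{32}$$

*Low Frequencies or Very High Orders.* Put $\Lambda:=12C_1$ and $M:=\min(N,\lfloor j/\Lambda\rfloor)$. Let $B<\infty$ be the supremum of $|f^{(j)}(x)|$ over $f\in\mathcal H$ with $\|f\|_\Omega\le1$.

For such $f$, let $P\circ\chi$ be the de la Vallée Poussin mean of $f\circ\chi$ that retains the frequencies up to $M$ and has degree at most $2M$. Then $\|P\|_\Omega\le3$ and $\|f-P\|_2\le C\rho^{-M}$. By (31) and (32), $|P^{(j)}(x)|\le6C_1MB/j\le B/2$. Applying (13) to $f-P$ gives $B\le B/2+Cr_j\rho^{N-M}$. Therefore

$$\nu|f_k^{(j)}(x)|\le\nu B\|f_k\|_\Omega\le Cr_j\rho^{k-M}.$$

Since $M\ge cN$, this proves (30) when $j\ge\Lambda N$ or $k\le M/2$.

*The Remaining Case.* Now $j\asymp k\asymp N$. Put $m:=N-k$ and

$$\omega:=\mathrm ik(\chi-x)-j\chi'.$$

For any holomorphic function $v$ of $\vartheta$,

$$(\mathcal D-j)(e^{\mathrm ik\vartheta}v)=e^{\mathrm ik\vartheta}\{\omega v+(\chi-x)v'\}/\chi'.\tag{33}$$

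On the real line, $\chi-x$ and $\chi'$ are real. They have no common zero, because $x\ne\pm1$. Hence $|\omega|\ge cN$ on the real line, and so on a strip of fixed width around it, uniformly in $x$, $j$, and $k$. Define

$$v_0:=g\chi'/\omega,\qquad v_{l+1}:=-(\chi-x)v_l'/\omega,\qquad v:=v_0+v_1+v_2.$$

By Cauchy's estimate, $v_l=O(N^{-l-1})$ on a smaller fixed strip for $l\le2$. The terms telescope to give

$$\omega v+(\chi-x)v'=g\chi'+(\chi-x)v_2'.\tag{34}$$

Truncate the Fourier series of $v$ at degree $\lfloor m/2\rfloor$. Then add a combination of $1$ and $\cos\vartheta$ so that the result $\tilde v$ agrees with $v$ at $0$ and $\pi$. The absolute values of the coefficients of $\tilde v$ sum to at most $C/N$. For some fixed $q\in(\rho^{-1/2},1)$, the error $\varepsilon:=v-\tilde v$ satisfies

$$\|\varepsilon\|_{C^2(\mathbb R)}\le Cq^m/N,\qquad \varepsilon(0)=\varepsilon(\pi)=0.$$

Let $P\circ\chi$ be the even part of $e^{\mathrm ik\vartheta}\tilde v$. This is a cosine polynomial of degree at most $N-m/2+1$. Put $F:=f_k-(\mathcal D-j)P$. By (31) and (32),

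$$F^{(j)}(x)=f_k^{(j)}(x),\qquad \|F\|_\Omega\le C\rho^{N-m/2}.$$

By (33) and (34), $F\circ\chi$ is the even part of

$$e^{\mathrm ik\vartheta}\frac{\omega\varepsilon}{\chi'}+\frac{\chi-x}{\chi'}\,e^{\mathrm ik\vartheta}(\varepsilon'-v_2').$$

On the real line the first term is $O(q^m)$, since $|\varepsilon|\le C|\sin\vartheta|q^m/N$. The even part of the second term is $(\chi-x)/\chi'$ times the odd part of $e^{\mathrm ik\vartheta}(\varepsilon'-v_2')$. That odd part vanishes at $0$ and $\pi$, and its derivative is $O(q^m+N^{-2})$. So it is bounded by $C|\sin\vartheta|(q^m+N^{-2})$.

We conclude that $|F|\le C(q^m+N^{-2})$ on $[-1,1]$, and hence $\|\nu F\|_*\le C(q^m+N^{-2})$. Now (13) gives (30). ■

**Proof of Theorem 4.1.** For a set $\mathcal J$ of orders, write $X(\mathcal J):=\sup_{j\in\mathcal J}\|Z^{(j)}\|_I/r_j$. By (6), the underlying Gaussian variables have bounded variances.

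*Dyadic Blocks.* Put $j_1:=j_0$ if $I$ is a point, and $j_1:=N^{1/4}$ otherwise. For $L$ a power of $2$, let $\mathcal J_L$ be the set of integers in $[L,2L)\cap[j_1,\eta N]$. We claim that

$$\mathbb EX(\mathcal J_L)\le C.\tag{35}$$

For a point, this follows from (8), (23), (26), and Theorem 3.2(i).

For an interval, put $\tau:=L/N$. Let $H_l$ be the supremum of $|W(x,t)|$ over $t\in[\tau,2\tau]$ and $l\tau\le\operatorname{dist}(x,S)\le(l+1)\tau$. By (25),

$$\max_{j\in\mathcal J_L}\|A_jW(\cdot,j/N)\|_I/a_j\le\max_{l\ge0}e^{-clL^2/N}H_l.$$

Group the indices $l$ into consecutive runs of length $\lceil N/L^2\rceil$. By (23) and (10), the expected maximum of the $H_l$ in one run is at most $C\sqrt{\log(2+N/L^2)}$. The weights decrease geometrically from run to run, so the expectation of the right side obeys the same bound. Now (27) and Theorem 3.2(i) give (35).

*Orders That Contribute a Bounded Amount.* Fix a large integer $D$. We claim that

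$$\mathbb EX(\{j:j\le Dj_*\text{ or }j\ge N/D\})^2\le C_D.\tag{36}$$

The orders $j<j_0$ are covered by (6), and the orders $j>\eta N$ by Theorem 3.3. The remaining orders in $[j_*,Dj_*]$ and $[N/D,\eta N]$ occupy $O(\log D)$ blocks, to which (35) and (10) apply. This proves (36) for a point.

For an interval, we must also treat $j_0\le j<j_*$. By (21), (25), and Theorem 3.2(i),

$$\operatorname{Var}\{Z^{(j)}(x)/r_j\}\le C/\log(2+N/j^2).$$

For $j<N^{1/4}$ this is at most $C/\log N$. So (6) and (10), applied to the individual orders, give a bounded contribution.

Number the blocks meeting $[N^{1/4},j_*)$ downward by $l=1,2,\dots$. The variances in the $l$th block are at most $C/l$. By (35) and (G1), the probability that some block exceeds $C+u$ is at most $2\sum_{l\ge1}e^{-clu^2}$. This completes the proof of (36).

If $Q_n$ is bounded, then $J_n\le Dj_*$ for some $D$ and all large $n$. So (36) and Theorem 2.1 prove part (i).

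*The Upper Bound.* Let $Q_n\to\infty$, and fix $\gamma\in(0,1)$. Consider the orders

$$Dj_*\le j\le\min(J_n,N/D).\tag{37}$$

If $D$ is large, then (21), (25), and Theorem 3.2(ii) give $\operatorname{Var}\{Z^{(j)}(x)/r_j\}\le(1+\gamma)/\kappa$ for all these orders and all $x\in I$. These orders occupy at most $C\log Q_n$ blocks. By (10), (35), and (36),

$$\{\mathbb EX(\{j\le J_n\})^2\}^{1/2}\le\sqrt{1+\gamma}\;u_n+C_D.$$

Since $\gamma$ is arbitrary, Theorem 2.1 gives the upper bound in part (ii). By (G1), $X(\{j\le J_n\})$ lies within $O_p(1)$ of its mean. This gives the first statement of part (iii).

*The Lower Bound.* Let $\mathcal J$ consist of the orders $D^l\lceil j_*\rceil$, $l\ge1$, that satisfy (37). There are at least $c_D\log Q_n$ of them. Fix $x_0\in S$ and put $V_j:=Z^{(j)}(x_0)/r_j$.

For large $D$, the variances of the $V_j$, $j\in\mathcal J$, are as close to $1/\kappa$ as we wish, by (21) and Theorem 3.2(ii). By (22), their correlations are at most $CD^{-1/2}$. We may therefore choose $D$ so that $\mathbb E(V_j-V_{\tilde j})^2\ge2(1-\gamma)/\kappa$ for distinct $j,\tilde j\in\mathcal J$. By (G2),

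$$\mathbb EX(\mathcal J)\ge\{\sqrt{1-\gamma}-o(1)\}u_n.$$

Take $d$ from Theorem 2.2, with $\gamma$ in place of $\delta$. By (15), the same bound holds for the mean of the variable $X$ in that theorem. By (G1), $X$ lies within $O_p(1)$ of its mean. Theorem 2.2 now gives

$$\liminf_{n\to\infty}\Pi_n(J_n)/u_n^2\ge(1-\gamma)^2.$$

When $(1-\gamma)^{3/2}>1-\delta$, it also bounds the upper limit of the second quantity in part (iii) by $\gamma$. Let $\gamma\to0$. ■

**Proof of Theorem 4.2.** Take $\Omega:=\{y\in\mathbb C:\operatorname{dist}(y,I)<2\}$, which satisfies Property P3. Let $\mathcal A$ and $r_j$ refer to this domain.

By Cauchy's estimate, every member of $\mathcal A$ satisfies (2). By dilation and Runge's theorem, every member of $\mathcal A$ is a locally uniform limit of polynomials in $\mathcal A$. These polynomials lie in $\mathcal G$. By Fatou's lemma, the maximal risk of any procedure over $\mathcal G$ is at least its maximal risk over $\mathcal A$, for each of our losses. In particular, $r_j^{\mathcal G}\ge r_j$.

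Conversely, summing Taylor series shows that every $\mu\in\mathcal G$ extends to $\Omega$ with $|\mu(y)|\le2K/\operatorname{dist}(y,\partial\Omega)$. So (14) holds uniformly over $\mathcal G$. In the argument for (12), shift the contour for the $l$th coefficient only to within a distance of order $1/(|l|+1)$ of the edge of the strip. This gives

$$|\langle\mu,e_k\rangle|\le C(k+1)\rho^{-k}.$$

Use the estimator $\widetilde\mu_M$ with $M:=N+\lceil\log N/\log\rho\rceil$, together with its derivatives. It has Properties P1 and P2. Put $J^\circ:=\lfloor(\log n)/(\log\log n)^3\rfloor$. For $j_0\le j\le J^\circ$ we have $t\le C(\log N)^{-3}$ and $a_j\le Cr_j$. Applying (9) to (28) gives

$$\max_{j_0\le j\le J^\circ}\frac{\|U_M^{(j)}\|_I}{r_j}\le\frac{C}{(\log N)^{3/2}}\Big\{\frac{\rho^{N/2}}{\nu}\sum_{k\le M}|b_k|+\sum_{N<k\le M}|\xi_k|+1\Big\}.$$

The right side has $L^2$ norm $O((\log N)^{-1/2})$. For $j<j_0$, relation (29) shows that $\|U_M^{(j)}\|_I$ has $L^2$ norm $O(\nu N^j\log N)$. This is $o(r_j)$ by Theorem 3.2(iii). Hence

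$$\sup_{\mu\in\mathcal G}\mathbb E\max_{j\le J^\circ}\|U_M^{(j)}\|_I^2/r_j^2\to0.\tag{38}$$

Let $J_n\le J^\circ$. Since $r_j^{\mathcal G}\ge r_j$, the upper bounds follow from (38) and the bounds on $X(\{j\le J_n\})$ in the preceding proof.

By (38) and Theorem 3.2(ii), $r_j^{\mathcal G}/r_j\to1$ whenever $j/j_*\to\infty$ and $j\le J^\circ$. For large $D$, we therefore have $r_j^{\mathcal G}\le(1+\gamma)r_j$ throughout the range (37). The lower bound in the preceding proof used only orders in that range, so it carries over to $\Pi_n^{\mathcal G}(J_n)$.

Finally,

$$\Pi_n^{\mathcal G}(\infty)\ge\Pi_n^{\mathcal G}(J^\circ)\sim\tfrac23\log\log\big(J^\circ/\sqrt{\log n}\big)\sim\tfrac23\log\log\log n.\qquad\blacksquare$$
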